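# Note on the spectrum and cutoff of the non-regular probit Gibbs sampler in large samples

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Markov chain Monte Carlo (MCMC) method replaces a posterior expectation by an average along a Markov chain. The data augmentation (DA) procedure generates the chain with the help of a latent variable $y$:

$$\textbf{simulate } y\sim p(dy|x,\theta),\qquad \textbf{simulate } \theta\sim p(d\theta|x,y). \tag{1}$$

The number of iterations that it needs depends strongly on the choice of $y$. Consider $n$ observations from the probit regression model

$$x\sim \mathrm{Bernoulli}(\Phi(\theta\cdot z)),\qquad \theta,z\in\mathbf R^d. \tag{2}$$

Two natural augmented models are

$$y\sim N(0,1),\quad x=1_{\{y\le\theta\cdot z\}} \tag{3}$$

and

$$y\sim N(-\theta\cdot z,1),\quad x=1_{\{y\le0\}}. \tag{4}$$

Model (4) is regular and gives the algorithm of Albert and Chib [1], analysed in [2, 17, 22]. We study (3), whose support depends on the parameter. Its DA procedure is a slice sampler with one auxiliary variable per observation (see [23]).

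Kamatani [12, Proposition 6] treated (3) for $d=1$, $z\equiv1$, a standard normal prior and a stationary start. He proved weak convergence to an Ornstein–Uhlenbeck process and deduced, by the method of [14], that $m\gg n$ iterations suffice. With covariates he proved local degeneracy [13], which does not give a sufficient number of iterations. Jacob et al. [10, Appendix C] obtained a Wasserstein mixing bound, linear in $n$, for a related one-dimensional chain.

We determine the asymptotics for regression, including the constants. We assume i.i.d. observations, sub-Gaussian covariates, overlapping classes and a smooth positive prior (conditions 1–3 below). Let $J$ be the limiting posterior precision per observation. Let $2D$ be the covariance of a uniform point in a certain Poisson polytope, and let $\gamma_1\le\dots\le\gamma_d$ be the eigenvalues of $DJ$.

* For $d\le n^\delta$, where $\delta>0$ is a small absolute constant, the diffusion approximation holds in total variation with a polynomial error (Theorem 7). The spectral gap is $(1+o_{\mathbb P}(1))\gamma_1/n$, and the next eigenvalues are determined as well (Theorem 9). From a stationary start, $m\gg n/\gamma_1$ is necessary and sufficient (Corollary 10).
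* For a fixed model and any fixed start other than the limit of the maximum likelihood estimator, the chain has a cutoff with a Gaussian profile. For almost every start the cutoff time is $n\log n/(2\gamma_1)$. The exact order of local weak consistency is then $n\log n$ rather than $n$ (Theorem 11).
* For standard Gaussian covariates, a well-specified model with bounded true parameter, and $d\to\infty$ with $d\le n^\delta$, the gap is an explicit multiple of $d/n$, to leading order (Theorem 13).

Poisson limits are familiar in the estimation of non-regular models [6]. The route to cutoff, following a differential equation and then its linearization, is that of Barrera and Jara [4]; see also Jonasson [11] for mean-field Gibbs samplers. To use it here we must identify a drift which has no closed form when $d\ge2$. This is done by a reversal identity for the polytope (Lemma 3).

## 2 Key properties

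Let $(x^i,z^i)$, $i\le n$, be i.i.d. Write $Q$ for the law of $a^i=(2x^i-1)z^i$ and $Q_n$ for the empirical law. The dimension, $Q$ and the prior may depend on $n$, and (2) need not be the true model. Throughout we assume the following, for a constant $K\geq 1$ and all unit vectors $e$.

1. $\int\exp((e\cdot a)^2/K^2)\,Q(da)\le2$.
2. $Q(e\cdot a\le-1/K)\ge1/K$.
3. The prior has a positive $C^1$ density $p$ with $|\nabla\log p(\theta)|\le Kd(1+|\theta|)$.

Conditions 1 and 2 hold when (2) is true and $z$ has a fixed sub-Gaussian law whose support spans $\mathbf R^d$. In particular, the setting of [12] is covered, conditionally on the true parameter.

Put $\ell(\theta)=\int\log\Phi(a\cdot\theta)Q(da)$, and define $\ell_n$ in the same way from $Q_n$. Let $\theta^*$ and $\hat\theta_n$ be their maximizers, and let $J=-\nabla^2\ell(\theta^*)$. We localize by $h=\sqrt n(\theta-\hat\theta_n)$. On this scale, $\Pi_n$ denotes the posterior and $P_n$ the kernel of the DA procedure for (3). Like every DA kernel, $P_n$ is self-adjoint and nonnegative on $L^2(\Pi_n)$. Write $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

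Let $I_n=\int\psi\,d\Pi_n$ and $I_{n,m}=m^{-1}\sum_{j<m}\psi(h_j)$. The property studied in [12, 14] is

$$I_n-I_{n,m_n}=o_{\mathbb P}(1)\quad\text{for every bounded continuous }\psi. \tag{5}$$

**Definition 1 (Exact order).** A sequence $d_n'$ is the exact order of local weak consistency if (5) holds precisely when $m_n/d_n'\to\infty$.

**Definition 2 (Poisson polytope).** Let $\nu$ be a finite measure on $\mathbf R^d$ with a finite first moment, and put $\bar\nu=\int a\,\nu(da)$. Take a Poisson process on $\mathbf R^d\times(0,\infty)$ with intensity $\nu(da)dt$, and set

$$Z=\{u: a\cdot u+t\ge0\text{ for all points }(a,t)\},\qquad \mathrm{rad}\,Z=\sup_{u\in Z}|u|.$$

When $Z$ is bounded, $U$ denotes a uniform point of $Z$. Its unconditional density is $f_\nu(u)=\mathbb E[1_{\{u\in Z\}}/|Z|]$.

Put $\tau(s)=\tanh(s/2)/s$, with $\tau(0)=1/2$. This function is positive, bounded and Lipschitz.

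**Lemma 3.** *Suppose that $\mathrm{rad}\,Z$ has all moments. For $F\ge0$,*

$$\mathbb E[F(Z-u)1_{\{u\in Z\}}]=e^{\bar\nu\cdot u}\,\mathbb E[F(Z)1_{\{-u\in Z\}}]. \tag{6}$$

*Consequently $\mathbb EU=M_\nu\bar\nu$, where $M_\nu=\mathbb E[UU^T\tau(\bar\nu\cdot U)]$ is positive definite. If $\bar\nu=0$, then $(Z-U,-U)$ has the law of $(Z,U)$.*

**Proof** We have $\mathbb P(u\in Z)=\exp(-\int(a\cdot u)_-d\nu)=e^{\bar\nu\cdot u}\mathbb P(-u\in Z)$. Given $u\in Z$, the points form a Poisson process on $\{t>(a\cdot u)_-\}$. The map $(a,t)\mapsto(a,t+a\cdot u)$ preserves the intensity, sends this set onto $\{t>(a\cdot u)_+\}$, and turns $Z$ into $Z-u$. This proves (6), and the last assertion follows by integration in $u$.

Taking $F(Z)=1/|Z|$ gives $f_\nu(u)=e^{\bar\nu\cdot u}f_\nu(-u)$. Pairing $u$ with $-u$, we obtain $\mathbb EU=\mathbb E[U\tanh(\bar\nu\cdot U/2)]$. ∎

Let $\phi=\Phi'$ and $r=\phi/\Phi$. We use the standard facts

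$$-t\le r(t)\le1+|t|,\qquad r'=-r(t+r)\in(-1,0),\qquad 0<t+r(t)\le1+|t|.$$

Set $\nu_\theta(da)=r(a\cdot\theta)Q(da)$, so that $\bar\nu_\theta=\nabla\ell(\theta)$. Write $f_\theta$ and $M(\theta)$ for the corresponding density and matrix. With $Q_n$ in place of $Q$, write $\nu_{n,\theta}$, $f_{n,\theta}$ and $M_n(\theta)$. Define

$$D=M(\theta^*)=\tfrac12\int uu^Tf_{\theta^*}(u)\,du,\qquad A=DJ.$$

The matrix $A$ is self-adjoint for the inner product $u^TJv$, with eigenvalues $0<\gamma_1\le\dots\le\gamma_d$. Let $T_t$ be the semigroup of

$$dh(t)=-Ah(t)\,dt+(2D)^{1/2}dW(t). \tag{7}$$

It is reversible for $\Pi=N(0,J^{-1})$, and $T_t(h,\cdot)=N(e^{-tA}h,(I-e^{-2tA})J^{-1})$.

The following conventions apply to the estimates below. Let $\Theta$ be a ball about the origin, of fixed radius, containing all points within distance 2 of $\theta^*$. Constants $C,c$ may depend on $K$ and $\Theta$. Choose $\Lambda=\Lambda_n$ with $d+\log n\le\Lambda\le2n^\delta$, and put $B=\Lambda^2$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C\Lambda^{C'}Y$ with an absolute exponent $C'$. A quantity is *negligible* if it is at most $Ce^{-c\Lambda^2}$. We take $n$ large, and we decrease $\delta$ finitely many times so that the powers of $\Lambda$ which occur are small compared with the powers of $n$.

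**Lemma 4.** *The maximizer $\theta^*$ exists and $|\theta^*|\le C$. With probability tending to one, the following hold.*

*(a) $\max_i|a^i|\le B$.*

*(b) For $Q'\in\{Q,Q_n\}$, all unit $e$ and all $\theta,\theta'\in\Theta$,*
$$Q'(e\cdot a\le-1/K,\ |a\cdot\theta|\vee|a\cdot\theta'|\le C,\ |a|\le B)\ge1/(2K).$$

*(c) On $\Theta$, the first two derivatives of $\ell_n-\ell$ are $\tilde O(n^{-1/2})$. The first three derivatives of $\ell$ and $\ell_n$ are $\tilde O(1)$, and both Hessians are at most $-cI$.*

*In particular, $|\hat\theta_n-\theta^*|\lesssim n^{-1/2}$ and $cI\le J\le CI$.*

**Proof** The function $\ell$ is strictly concave, and $r(t)\ge-t$ gives $-e\cdot\nabla\ell(\rho e)\ge\rho/K^3-CK$. This proves the first claim. Jensen's inequality gives $\int\exp(|a|^2/(dK^2))dQ\le2$, whence (a).

For $Q$, conditions 1 and 2 give (b) with the bound $3/(4K)$. Intersections of five half-spaces have Vapnik–Chervonenkis dimension $O(d)$, so $Q_n-Q$ is uniformly $O_{\mathbb P}(\sqrt{d/n})$ on them. Together with (a), this gives (b).

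The bounds on $r$ and its derivatives bound those of $\ell$ and $\ell_n$, and (b) gives the Hessian bound. For $\ell_n-\ell$, truncate at $|a|\le B$ and apply Hoeffding's inequality, with failure probability $e^{-\Lambda^3}$, on a net of mesh $1/n$. Such a net needs at most $e^{C\Lambda^2}$ points. Finally, $J\le\int aa^TdQ\le CI$. ∎

Estimates of the next kind express the stability of $Z$ under a change of $\nu$; compare [5].

**Lemma 5.** *With probability tending to one, the following hold for all $\theta,\theta'\in\Theta$. Parts (a)–(c) hold for both $Q$ and $Q_n$.*

*(a) If the intensity dominates $(\nu_\theta\wedge\nu_{\theta'})(da)dt$, then $\mathbb P(\mathrm{rad}\,Z>\rho)\le(CB)^de^{-c\rho}$. Thus each moment of $\mathrm{rad}\,Z$ is $\tilde O(1)$, and $\mathbb P(\mathrm{rad}\,Z>\Lambda^3)$ is negligible.*

*(b) $\int(1+|u|^3)|f_\theta-f_{\theta'}|du\lesssim|\theta-\theta'|$ and $\|M(\theta)-M(\theta')\|\lesssim|\theta-\theta'|$.*

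*(c) There is $\eta$ with $1/\eta\lesssim1$ such that $d_{TV}(U+v,U)\le1/2$ for $|v|\le\eta$, when $U\sim f_\theta$. Hence $\gamma_d\lesssim1$ and $1/\gamma_1\lesssim1$.*

*(d) $\|M_n(\theta)-M(\theta)\|\lesssim n^{-1/2}$.*

**Proof** (a) Take a net of the unit sphere with mesh $1/(2KB)$ and at most $(CB)^d$ points. Suppose that for each $e$ in the net there is a point with $e\cdot a\le-1/K$, $|a|\le B$ and $t\le\rho/(2K)$. Then $\mathrm{rad}\,Z\le\rho$. By Lemma 4(b), each $e$ fails with probability at most $e^{-c\rho}$.

(b) Couple the two processes through their common part, and let $Z^\circ$ be its polytope. Both polytopes lie in $Z^\circ$. Given $Z^\circ$, the probability that a remaining point cuts it is at most $\mathrm{rad}\,Z^\circ\int|a|\,|\nu_\theta-\nu_{\theta'}|(da)\lesssim|\theta-\theta'|\,\mathrm{rad}\,Z^\circ$. Now use (a) and the properties of $\tau$.

(c) The polytope fails to contain the centred ball of radius $\rho$ with probability at most $\rho\int|a|d\nu_\theta$. This is at most $1/4$ for some $\rho$ with $1/\rho\lesssim1$. If $Z$ contains that ball, then $(1-|v|/\rho)Z\subset Z\cap(Z-v)$, so the shift by $v$ changes the uniform law by at most $d|v|/\rho$. Take $\eta=\rho/(4d)$. Chebyshev's inequality then forces $\mathrm{Var}(e\cdot U)\ge\eta^2/16$, which bounds $D$ from below.

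(d) Fix $\theta$. Replacing $\nabla\ell_n$ by $\nabla\ell$ inside $\tau$ costs $\tilde O(n^{-1/2})$. Let $g(u)$ be an entry of $uu^T\tau(\nabla\ell(\theta)\cdot u)$, and put $L=\Lambda^5$. For a probability measure $Q'$, keep only the points with $|a|\le B$ and $t\le L$ of a process with intensity $r(a\cdot\theta)Q'(da)dt$. Let $\mathcal G(Q')$ be the expected average of $g$ over their polytope, counting zero if its radius exceeds $\Lambda^3$.

By the proof of (a), this truncation causes a negligible error for $Q'=Q$, and for $Q'=Q_n$ on the event of Lemma 4. Indeed, points with $|a|\le B$ and $t>L$ miss the ball of radius $\Lambda^3$, and the expected number with $|a|>B$ that meet it is negligible.

The truncated process can be obtained by thinning a Poisson number $N$ of independent draws from $Q'$, where $\mathbb EN\lesssim1$ does not depend on $Q'$. Changing one observation therefore changes $\mathcal G(Q_n)$ by $\tilde O(\mathbb EN/n)$. Draws from $Q_n$ with distinct indices are i.i.d. with law $Q$, so $\mathbb E\mathcal G(Q_n)-\mathcal G(Q)=\tilde O(\mathbb EN^2/n)$. McDiarmid's inequality gives $\mathcal G(Q_n)-\mathcal G(Q)=\tilde O(n^{-1/2})$ outside probability $e^{-\Lambda^3}$. A union bound over the entries and a net of mesh $1/n$, together with (b), finishes the proof. ∎

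From now on the data are fixed in the event of Lemmas 4 and 5. Define

$$A(w)=-M(\theta^*+w)\int_0^1\nabla^2\ell(\theta^*+sw)\,ds.$$

Then $A(0)=A$, the map $A(\cdot)$ has Lipschitz constant $\tilde O(1)$ when $\theta^*+w\in\Theta$, and $-A(w)w=M(\theta^*+w)\nabla\ell(\theta^*+w)$.

**Proposition 6.** *Suppose that $\theta=\hat\theta_n+w$ and $\theta^*+w$ lie in $\Theta$. Let $\theta'$ be the next value of the chain and $V=n(\theta'-\theta)$. Then $\mathbb P(|V|>\Lambda^3)$ is negligible, and*

$$\mathbb EV=-A(w)w+\tilde O(n^{-1/2}|w|+n^{-1}),\qquad \mathbb E[VV^T]=2D+\tilde O(|w|+n^{-1/2}). \tag{8}$$

*The squared Hellinger distance between the law of $V$ and $f_{n,\hat\theta_n}$ is $\tilde O(|w|^2+n^{-1})$.*

**Proof** Put $t_i=n(a^i\cdot\theta-(2x^i-1)y^i)$. These variables are independent, and

$$\mathbb P(t_i>t)=\frac{\Phi(a^i\cdot\theta-t/n)}{\Phi(a^i\cdot\theta)}=\exp\Big(-\frac1n\int_0^tr(a^i\cdot\theta-s/n)\,ds\Big).$$

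Given $y$, the variable $V$ has density proportional to $p(\theta+u/n)$ on $\{u:a^i\cdot u+t_i\ge0\text{ for all }i\}$. Only the first point with a given $a$ matters in a Poisson polytope. Hence this set is exactly the polytope of a Poisson process with intensity $r(a\cdot\theta-t/n)Q_n(da)dt$.

That process is the union of one with intensity $\nu_{n,\theta}(da)dt$ and an independent one with intensity at most $(t/n)Q_n(da)dt$. If the first polytope has radius $\rho$, then $|V|\le\rho$, and the second process cuts it with probability at most $(B\rho)^2/n$. By condition 3, the prior changes the uniform law by at most $Cd(1+\rho/n)\rho/n$ in total variation. Lemma 5(a) gives the tail bound and

$$\int(1+|u|^3)\,|\mathcal L(V)-f_{n,\theta}|(du)\lesssim n^{-1}. \tag{9}$$

By Lemma 3, $\mathbb EV=M_n(\theta)\nabla\ell_n(\theta)+\tilde O(1/n)$. Write $\nabla\ell_n(\theta)=\int_0^1\nabla^2\ell_n(\hat\theta_n+sw)w\,ds$ and use Lemmas 4 and 5. This proves the first part of (8). The second follows from (9), Lemma 5(b),(d) and $\int uu^Tf_{n,\hat\theta_n}du=2M_n(\hat\theta_n)$.

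Up to negligible errors, $f_{n,\theta}$ and $f_{n,\hat\theta_n}$ are images under one Markov kernel of the Poisson processes restricted to $t\le L$. The squared Hellinger distance of those processes is at most

$$L\int\Big(\sqrt{r(a\cdot\theta)}-\sqrt{r(a\cdot\hat\theta_n)}\Big)^2Q_n(da)\lesssim|w|^2.$$

Combine this with (9). ∎

When following at most $n^2$ steps inside $\Theta$, we suppress the jumps with $|V|>\Lambda^3$. This has a negligible effect on the law of the path and preserves the estimates above.

## 3 Large sample properties

First we prove a quantitative version of the diffusion approximation.

**Theorem 7.** *There is an absolute $\delta>0$ with the following property. Assume conditions 1–3 and $d\le n^\delta$. With probability tending to one,*

$$d_{TV}(P_n^m(h,\cdot),T_{m/n}(h,\cdot))\le n^{-1/15}$$

*for all $|h|\le n^\delta$ and all $m$ with $n^{-\delta}\le\gamma_1m/n\le n^\delta$.*

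**Proof** We prove the following statement, which gives the theorem with $\Lambda=2n^\delta$. For fixed $C_0$,

$$d_{TV}(P_n^m(h,\cdot),T_{m/n}(h,\cdot))\lesssim n^{-1/14}\quad\text{if }|h|\le\Lambda^{C_0},\ \Lambda^{-C_0}\le m/n\le\Lambda^{C_0}. \tag{10}$$

Here the exponents and $\delta$ may depend on $C_0$.

*Confinement.* Put $\Gamma=I-A/n$, so that $\|\Gamma^j\|\le Ce^{-\gamma_1j/n}$. By (8),

$$h_{j+1}=\Gamma h_j+n^{-1/2}\xi_j+\tilde O((1+|h_j|^2)n^{-3/2}),$$

where the $\xi_j$ are martingale differences bounded by $2\Lambda^3$. Stop when $|h_j|>\Lambda^{C_1}$. By Azuma's inequality, the stopped sums $n^{-1/2}\sum_{i<j}\Gamma^{j-1-i}\xi_i$ are $\tilde O(1)$ for all $j\le m$, outside negligible probability. The exponent in this bound does not depend on $C_1$. The remainders add up to at most 1. For large $C_1$, therefore, the probability of stopping by time $m$ is negligible.

*Smooth functions.* Suppose that $\psi$ and its first three derivatives are bounded by $N$. The derivatives of $T_t\psi$ are then bounded by $CN$. From a point $|h|\le\Lambda^{C_1}$, the increments under $P_n$ and $T_{1/n}$ have first and second moments that agree up to $\tilde O(n^{-3/2})$. Their third absolute moments are $\tilde O(n^{-3/2})$. Apply Taylor's formula to each term of the telescoping sum for $T_{(m-j)/n}\psi(h_j)$, as in Lindeberg's method. We obtain

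$$|P_n^m\psi(h)-T_{m/n}\psi(h)|\lesssim Nn^{-1/2}. \tag{11}$$

*Smoothing.* Let $l=\lfloor n^{6/7}\rfloor$, and let $S_l$ be a sum of $l$ independent variables with density $f_{n,\hat\theta_n}$. While the chain is confined, each jump has conditional Hellinger affinity $1-\tilde O(1/n)$ with this density. Multiplying the affinities over the last $l$ steps shows that

$$d_{TV}(h_m,\ h_{m-l}+S_l/\sqrt n)\lesssim\sqrt{l/n}\le n^{-1/14},$$

where $S_l$ is independent of $h_{m-l}$.

We now use Mineka's device (see [18]). For $|v|\le\eta$, the laws of a summand $U$ and of $U-v$ have a common part of mass at least $1/2$, by Lemma 5(c). So with probability at least $1/2$, $U$ is a variable from that part plus $v$ times an independent fair coin. Conditioning on everything except these coins, and shifting their binomial sum, gives $d_{TV}(S_l+v,S_l)\le C/\sqrt l$. By subdivision, the distance is $\tilde O((1+|v|)/\sqrt l)$ for every $v$.

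Let $G\sim N(0,n^{-2/7}I)$ be independent. It follows that $d_{TV}(h_m,h_m+G)\lesssim n^{-1/14}$. Adding $G$ changes $T_{m/n}(h,\cdot)$ by $\tilde O(n^{-1/7})$, since the inverse covariance of this Gaussian law is $\tilde O(1)$. Finally, for any Borel set $E$, apply (11) to $\psi(h)=\mathbb P(h+G\in E)$, with $N=Cn^{3/7}$. This proves (10). ∎

Theorem 7 does not control the spectrum, because a slow mode could live in the tails of the posterior. The next inequality excludes this. Here $\|\cdot\|$ is the norm of $L^2(\Pi_n)$, and $\mathcal E(\psi)=\langle\psi,(I-P_n)\psi\rangle$.

**Lemma 8.** *There is $R_0\lesssim1$ such that, for $R_0\le R\le\sqrt n$ and all $\psi\in L^2(\Pi_n)$,*

$$\|\psi1_{\{|h|>2R\}}\|\lesssim R^{-1}\big(\sqrt{n\mathcal E(\psi)}+\|\psi\|\big).$$

**Proof** We work on the $\theta$ scale, with posterior density $\pi$. Put $g(y)=\mathbb E[\psi(\theta)|y]$ and $\varepsilon(\theta)^2=\mathbb E[(\psi(\theta)-g(y))^2|\theta]$. Then $\|\varepsilon\|^2=\mathcal E(\psi)$.

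The laws of $y$ given $\theta$ and given $\theta'$ are restrictions of $N(0,I_n)$ to two orthants. Their common part has mass at least $e^{-s}$, where $s=\sum_i|\log\Phi(a^i\cdot\theta)-\log\Phi(a^i\cdot\theta')|$. The triangle inequality in $L^2$ of that common part gives

$$|\psi(\theta)-\psi(\theta')|\le2(\varepsilon(\theta)+\varepsilon(\theta'))\quad\text{if }s\le1. \tag{12}$$

Next we claim that

$$-e\cdot\nabla\ell_n(\hat\theta_n+\rho e)\ge c\rho/B^2\qquad(\rho>0). \tag{13}$$

By Lemma 4(c) and concavity, the left side is at least $c\min(\rho,1)$. This settles $\rho\le CB^2$. For larger $\rho$, use $r(t)\ge-t$ for the observations with $e\cdot a\le-1/K$, and monotonicity of $r$ for those with $e\cdot a>0$. The resulting lower bound is $(\rho/K-CB)/(2K^2)-CB^2$, which proves (13).

For $\theta=\hat\theta_n+\rho e$ with $\rho>R/\sqrt n$, define

$$S\theta=\theta-\sigma(\rho)e,\qquad\sigma(\rho)=\frac1{CB^2n(1+\rho)}.$$

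For large $C$, (12) applies to $\theta$ and $S\theta$. The map $S$ is injective, with Jacobian at least $(1-\sigma/\rho)^{d-1}$. By (13) and condition 3,

$$\log\frac{\pi(S\theta)\det\nabla S(\theta)}{\pi(\theta)}\ge\sigma\Big(\frac{cn\rho}{B^2}-Cd(1+\rho)-\frac{2d}\rho\Big)\ge\beta:=\frac{c'R}{B^4\sqrt n},$$

provided that $R\ge R_0:=CB\sqrt d$. Thus $\|(F\circ S)1_{\{|h|>R\}}\|\le e^{-\beta/2}\|F\|$ for every $F$.

Let $\chi$ be 0 for $|h|\le R$, 1 for $|h|\ge2R$, and linear in $|h|$ in between. Then $|\chi-\chi\circ S|\le n^{-1/2}$. On $\{|h|>R\}$, (12) gives

$$|\chi\psi|\le|\chi\psi|\circ S+2(\varepsilon+\varepsilon\circ S)+n^{-1/2}|\psi|.$$

Taking norms, $(1-e^{-\beta/2})\|\chi\psi\|\le4\sqrt{\mathcal E(\psi)}+n^{-1/2}\|\psi\|$. ∎

Taking $\psi=1$ gives $\Pi_n(|h|>2R)\lesssim R^{-2}$, and the same bound holds for $\Pi$. By Lemma 4(c), $\log(d\Pi_n/d\Pi)$ is constant on $\{|h|\le2R\}$ up to $\tilde O(R^3n^{-1/2})$. Hence, when $R$ is a sufficiently large fixed power of $\Lambda$,

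$$d\Pi_n/d\Pi=1+\tilde O(R^{-2}+R^3n^{-1/2})\quad\text{on }\{|h|\le2R\}. \tag{14}$$

In particular, $d_{TV}(\Pi_n,\Pi)\to0$.

Let $1=\lambda_{n,0}\ge\lambda_{n,1}\ge\cdots$ be the eigenvalues of $P_n$ in the min–max sense, so that $1-\lambda_{n,1}$ is the spectral gap. Let $0=\mu_0<\mu_1\le\cdots$ list the numbers $\sum_jk_j\gamma_j$, for nonnegative integers $k_j$, with multiplicity. The eigenvalues of $T_t$ are $e^{-\mu_kt}$, with Hermite polynomials as eigenfunctions.

**Theorem 9.** *There is an absolute $\delta>0$ with the following property. Assume conditions 1–3 and $d\le n^\delta$. With probability tending to one,*

$$\Big|\frac{n(1-\lambda_{n,k})}{\mu_k}-1\Big|\le n^{-\delta}\quad\text{for all }k\ge1\text{ with }\mu_k\le n^\delta\gamma_d.$$

*In particular, the spectral gap is $(1+O(n^{-\delta}))\gamma_1/n$.*

**Proof** Take $\Lambda=2n^\delta$, $m=\lceil n/(\Lambda\gamma_d)\rceil$, $t=m/n$ and $R=\Lambda^{C_1}$. Let $\chi$ now denote the indicator of $\mathcal B=\{|h|\le2R\}$.

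Since $0\le P_n\le I$, we have $n\mathcal E(P_n^m\psi)\le\|\psi\|^2/t$. Lemma 8 and self-adjointness give

$$\|P_n^m-\chi P_n^m\chi\|\lesssim1/R,$$

with an exponent that does not depend on $C_1$. The same bound holds for $T_t$ on $L^2(\Pi)$. To see this, use $\int\nabla(T_t\psi)^TD\nabla(T_t\psi)\,d\Pi\le t^{-1}\int\psi^2d\Pi$ and the inequality $\int|h|^2F^2d\Pi\lesssim\int(F^2+|\nabla F|^2)d\Pi$, which follows by integration by parts.

On $\mathcal B\times\mathcal B$, consider the symmetric signed measure

$$\Xi(dh,dh')=\Pi_n(dh)P_n^m(h,dh')-\Pi(dh)T_t(h,dh').$$

By (10) and (14), both marginals of $|\Xi|$ are at most $\epsilon\Pi$, where $\epsilon\le\tilde O(R^{-2})+\Lambda^{C(C_1)}n^{-1/14}$. Hence $|\int\psi(h)\psi(h')d\Xi|\le\epsilon\int_{\mathcal B}\psi^2d\Pi$. By (14) again, the Rayleigh quotients of the two restricted operators differ by at most $C\epsilon$.

Given any $C_2$, first choose $C_1$ large and then $\delta$ small. The min–max principle gives

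$$\sup_k|\lambda_{n,k}^m-e^{-\mu_kt}|\le\Lambda^{-C_2}.$$

For the stated indices, $\mu_kt\le1$, so $|n\log\lambda_{n,k}+\mu_k|\le C\Lambda^{-C_2}/t$. Since $1/(t\mu_k)\lesssim1$ and $\mu_k\lesssim1$, a large $C_2$ gives the result. ∎

**Corollary 10.** *Assume the conditions of Theorem 9 and $h_0\sim\Pi_n$. Then $I_n-I_{n,m_n}=o_{\mathbb P}(1)$ for every sequence of continuous functions $|\psi_n|\le1$ if and only if $\gamma_1m_n/n\to\infty$. For fixed $d$ and $Q$, the exact order is $n$.*

**Proof** Sufficiency follows from $\mathrm{Var}(I_{n,m})\le2/(m(1-\lambda_{n,1}))$.

Conversely, suppose that $m_n\le j_n=\lceil Cn/\gamma_1\rceil$ along a subsequence. Let $b\cdot h$ be a linear eigenfunction of (7) with rate $\gamma_1$ and unit variance under $\Pi$. Put $\psi(h)=\tanh(b\cdot h)$. Since $P_n\ge0$, autocovariances decrease with the lag, so $\mathrm{Var}(I_{n,m_n})\ge\mathrm{Cov}(\psi(h_0),\psi(h_{j_n}))$. By (10) and (14), this tends to $\mathrm{Cov}(\tanh G,\tanh G')>0$, where $G,G'$ are standard normal with correlation $e^{-C}$. As $\psi$ is bounded, convergence in probability fails. For fixed $d$ and $Q$, this $\psi$ does not depend on $n$. ∎

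We now remove the stationarity condition.

**Theorem 11.** *Assume conditions 1–3, with $d$, $Q$ and the prior fixed. Start the chain at a fixed $\theta^\circ\ne\theta^*$, and let $w(t)$ solve*

$$w'=M(\theta^*+w)\nabla\ell(\theta^*+w),\qquad w(0)=\theta^\circ-\theta^*. \tag{15}$$

*(a) There are an eigenvalue $\gamma$ of $A$ and an eigenvector $v\ne0$ with $e^{\gamma t}w(t)\to v$. For Lebesgue almost every $\theta^\circ$, $\gamma=\gamma_1$.*

*(b) For $s\in\mathbf R$, put $m(s)=\lfloor n\log n/(2\gamma)+sn\rfloor$. Then, in probability,*

$$d_{TV}(P_n^{m(s)}(h_0,\cdot),\Pi_n)\to2\Phi\Big(\tfrac12e^{-\gamma s}\sqrt{v^TJv}\Big)-1.$$

*(c) The exact order of local weak consistency is $n\log n$.*

**Proof** Take $\Lambda=d+\log n$. Constants may now depend on the model and on $\theta^\circ$. The functions $M$ and $A(\cdot)$ do not depend on $n$, so they are locally Lipschitz by Lemma 5(b).

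(a) Along (15), $\ell$ increases at rate $\nabla\ell^TM\nabla\ell$. The trajectory stays in a compact level set, on which $M\ge cI$ and $\ell$ is strongly concave. Hence $|w(t)|\le Ce^{-ct}$, and $w'=-(A+E(t))w$ with $E(t)=A(w(t))-A$ integrable.

Levinson's theorem [8, Theorem 1.3.1] says that such a system, with $A$ diagonalizable over $\mathbf R$, has a basis of solutions $w^{(j)}$ for which the limits of $e^{\gamma_jt}w^{(j)}(t)$ form an eigenbasis. Expanding $w$ in this basis gives $\gamma$ and $v$.

For the last assertion we may suppose that $A$ has a next eigenvalue $\gamma'>\gamma_1$. Consider two distinct solutions with $\gamma>\gamma_1$ in a small ball about 0 for the $J$-norm; such a ball is forward invariant. Their difference solves $u'=-Au+O(\epsilon|u|)$, with $\epsilon$ small. If the component of $u(0)$ in the $\gamma_1$-eigenspace exceeded the orthogonal component, this would persist and give $|u(t)|\ge ce^{-(\gamma_1+C\epsilon)t}$. That contradicts $u(t)=O(e^{-\gamma't})$. So near 0 the exceptional starts lie in a Lipschitz graph over a proper subspace. The flow is locally bi-Lipschitz, so the whole exceptional set is null.

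(b) Enlarge $\Theta$ to contain a neighbourhood of the trajectory. For $j\le Cn\log n$, put $\Delta_j=\theta_j-\hat\theta_n-w(j/n)$, so that $\Delta_0=\tilde O(n^{-1/2})$. Stop if $|\Delta_j|>n^{-1/3}$. We have

$$A(w+\Delta)(w+\Delta)-A(w)w=A\Delta+O((|w|+|\Delta|)|\Delta|).$$

With $\Gamma=I-A/n$ and centred jumps $\xi_i$, (8) therefore gives

$$\Delta_j=\Gamma^j\Delta_0+N_j+\frac1n\sum_{i<j}\Gamma^{j-1-i}\rho_i,\qquad N_j=\frac1n\sum_{i<j}\Gamma^{j-1-i}\xi_i, \tag{16}$$

where

$$|\rho_i|\le C(e^{-ci/n}+|\Delta_i|)|\Delta_i|+\tilde O\big(n^{-1/2}(e^{-ci/n}+|\Delta_i|)+n^{-1}\big).$$

By Azuma's inequality, $\max_j|N_j|\lesssim n^{-1/2}$ outside negligible probability. Until the stopping time, (16) then yields

$$|\Delta_j|\le\tilde O(n^{-1/2})+\frac Cn\sum_{i<j}e^{-ci/n}|\Delta_i|.$$

Gronwall's inequality gives

$$\max_j|\Delta_j|\lesssim n^{-1/2}, \tag{17}$$

so the stopping does not occur. Substituting (17) into (16) gives $|\Delta_j-N_j|\lesssim n^{-1/2}e^{-c'j/n}+n^{-1}$. At $j=m(s)$ this is $o(n^{-1/2})$.

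The increments of $\sqrt nN_{m(s)}$ are $\tilde O(n^{-1/2})$. By (8) and (17), the sum of their conditional covariances tends in probability to

$$\int_0^\infty e^{-tA}\,2D\,e^{-tA^T}dt=J^{-1}.$$

Also $\sqrt n\,w(m(s)/n)\to e^{-\gamma s}v$. The martingale central limit theorem gives $h_{m(s)}\Rightarrow N(e^{-\gamma s}v,J^{-1})$.

Apply this at $s-1$, and use (10) for the last $n$ steps. The map $h\mapsto T_1(h,\cdot)$ is continuous in total variation, so it turns weak convergence into convergence in total variation. Thus the law of $h_{m(s)}$ converges in total variation to $N(e^{-\gamma s}v,J^{-1})$. Its distance from $\Pi$ is the stated limit, and (14) completes the proof of (b).

(c) By (b) and monotonicity of the distance, the chain is within $o(1)$ of stationarity after $\lceil n\log n/\gamma\rceil$ steps. Corollary 10 then gives (5) whenever $m_n/(n\log n)\to\infty$.

On the other hand, (a) and (17) show that $|h_j|\ge cn^{1/4}$ for all $j\le n\log n/(4\gamma)$, with probability tending to one. If $m_n\le Cn\log n$ along a subsequence, then a fraction at least $c_0>0$ of the iterates lies outside every fixed ball. So (5) fails for a compactly supported $0\le\psi\le1$ with $\int\psi\,d\Pi>1-c_0/2$. ∎

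## 4 An application

First consider the model of [12], where $d=1$ and $z\equiv1$. Write $\vartheta=\Phi(\theta)$, and similarly $\vartheta^*$ and $\vartheta^\circ$. The polytope is an interval. Its endpoints lie at independent exponential distances from 0, with rates $\phi(\theta)\vartheta^*/\vartheta$ on the left and $\phi(\theta)(1-\vartheta^*)/(1-\vartheta)$ on the right. Equation (15) becomes

$$\vartheta'=-\frac{\vartheta-\vartheta^*}{2\vartheta^*(1-\vartheta^*)}.$$

Hence $n(1-\lambda_{n,k})\to k/(2\vartheta^*(1-\vartheta^*))$. The cutoff occurs at $\vartheta^*(1-\vartheta^*)n\log n$, and $v^TJv=(\vartheta^\circ-\vartheta^*)^2/(\vartheta^*(1-\vartheta^*))$.

Next we treat Gaussian covariates. Put

$$\omega(t)=\frac{\phi(t)^2}{\Phi(t)(1-\Phi(t))},\qquad\kappa=\int_{\mathbf R}\omega(t)\,dt\approx1.806.$$

Let $Z_\lambda$ be the polytope of $\nu=2\lambda N(0,I_d)$. Equivalently, it is the cell containing 0 of the Poisson hyperplanes $\{u:g\cdot u=t\}$ with the translation invariant intensity $\lambda N(0,I_d)(dg)dt$, $t\in\mathbf R$. It has the law of $Z_1/\lambda$. Let $q_d=\frac12\mathbb E|U|^2$ for a uniform point $U$ of $Z_1$.

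The constant in the next lemma is the one in the learning curve of the perceptron; see [20], and [3] for rigorous results with $n$ proportional to $d$. O'Reilly [21] proved upper and lower bounds for the size of this cell. We claim no priority for the lemma, and include a proof because we need this form of it.

**Lemma 12.** *As $d\to\infty$, $q_d/d^2\to\kappa^{-2}$.*

**Proof** Let $Z=Z_d$, and let $X$ be uniform in $Z$, with conditional mean $\bar X$ and covariance $\Sigma$. Put $q(Z)=\mathrm{tr}\,\Sigma$. By Lemma 3, $Z-X$ has the law of $Z$, so $q_d=d^2\mathbb Eq(Z)$.

The number of hyperplanes with $|t|\le\rho$ is Poisson with mean $2d\rho$. If their outward normals meet every half-space $\{g\cdot e\ge1\}$, then $\mathrm{rad}\,Z\le\rho$. By the $\varepsilon$-net theorem [9], $N\ge Cd$ independent normals do so outside probability $Ce^{-cN}$. Hence all moments of $q(Z)$ are bounded uniformly in $d$.

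Let $F_g(t)=\mathbb P(g\cdot X\le t|Z)$, and let $H$ be the binary entropy. Below, $\iint$ denotes integration against $N(0,I_d)(dg)dt$. Put $\mathcal H=\iint H(F_g(t))$. The functions $H(F)$ and $F\log^2F+(1-F)\log^2(1-F)$ are at most $C\min(F,1-F)^{3/4}$. By Chebyshev's inequality, their integrals are at most $C\sqrt{q(Z)}$.

The Poisson Poincaré inequality [16, Theorem 18.7] bounds the variance of a square-integrable functional by the expected integral of its squared change when a point is added. Apply it to $\log|Z|$, which is square integrable because $Z$ omits part of the centred ball of radius $\rho$ with probability $O_d(\rho)$. Replacing $Z$ by $Z-X$, we obtain

$$\mathrm{Var}\log|Z|\le d\,\mathbb E\iint\big(F_g\log^2F_g+(1-F_g)\log^2(1-F_g)\big)\le Cd. \tag{18}$$

Cut $Z$ by independent hyperplanes of intensity $\epsilon$, and let $Z'$ be the piece containing $X$. Up to translation, $Z'$ has the law of $Z/(1+\epsilon/d)$. Thus $Y_\epsilon=\mathbb E[\log(|Z|/|Z'|)|Z]$ has mean $d\log(1+\epsilon/d)$ and, by (18), variance at most $Cd$.

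The variable $Y_\epsilon$ is the expected entropy of the partition of $Z$. Subadditivity of entropy, and restriction to the event of exactly one cut, give

$$\epsilon e^{-\epsilon W}\mathcal H\le Y_\epsilon\le\epsilon\mathcal H,$$

where $W$ is the measure of the hyperplanes meeting $Z$. Letting $\epsilon\to0$ shows that $\mathbb E\mathcal H=1$. For $\epsilon=d^{3/4}$, we have $Y_\epsilon/\epsilon\to1$ in $L^2$. Since $\mathcal H\ge Y_\epsilon/\epsilon$, it follows that $\mathcal H\to1$ in $L^1$. In particular, $q(Z)$ is bounded away from zero in probability.

Next we use a pinning argument in the spirit of [19]. Given the partition, the mean of $q(Z)-q(Z')$ is the variance between the pieces, which is nonnegative. Restricting again to one cut and letting $\epsilon\to0$, we get

$$\mathbb E\iint\frac{|\mathrm{Cov}(X,1_{\{g\cdot X>t\}}|Z)|^2}{F_g(1-F_g)}\le\frac{2\mathbb Eq(Z)}d.$$

The covariance integrates in $t$ to $\Sigma g$, and $\int F_g(1-F_g)dt\le(g^T\Sigma g)^{1/2}$. By the Cauchy–Schwarz inequality, the inner integral is at least $|\Sigma g|^2/(g^T\Sigma g)^{1/2}$. Since $\mathbb E_g[|\Sigma g|^2g^T\Sigma g]\le3q\,\mathrm{tr}\,\Sigma^2$, Jensen's inequality bounds its mean over $g$ below by $\mathrm{tr}\,\Sigma^2/\sqrt{3q}$. Thus $\mathrm{tr}\,\Sigma^2=O_{\mathbb P}(1/d)$.

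Klartag [15] proved that a log-concave law in dimension $d\ge2$ with covariance $\Sigma$ has Poincaré constant at most $C\|\Sigma\|\log d$. Hence $\mathrm{Var}(|X-\bar X|^2|Z)\to0$ in probability.

We finish with the projection argument of [7]. Let $X_1,X_2$ be conditionally independent copies of $X-\bar X$. We have shown that $|X_1|^2-q\to0$ and $X_1\cdot X_2\to0$ in probability. Therefore, conditionally on $Z$,

$$\mathbb E_g\big|\mathbb Ee^{isg\cdot X_1}-e^{-s^2q/2}\big|^2=\mathbb Ee^{-s^2|X_1-X_2|^2/2}-2e^{-s^2q/2}\mathbb Ee^{-s^2|X_1|^2/2}+e^{-s^2q}\to0$$

in probability. So $F_g(g\cdot\bar X+t)-\Phi(t/\sqrt q)\to0$ in probability for each $t$. The bound $\mathbb E_gH(F_g(g\cdot\bar X+t))\le C\min(1,(q/t^2)^{3/4})$ permits integration in $t$. It gives $\mathcal H-\sqrt q\int H(\Phi(t))dt\to0$.

Two integrations by parts show that $\int H(\Phi(t))dt=\kappa$. Hence $q(Z)\to\kappa^{-2}$ in probability, and in mean by the moment bounds. ∎

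**Theorem 13.** *Assume that (2) is true, with $z\sim N(0,I_d)$ and $s=|\theta^*|$ bounded. Assume condition 3 and $2\le d\le n^\delta$. Then, with $G\sim N(0,1)$,*

$$\gamma_1=\dots=\gamma_{d-1}=2\pi(1+s^2)\frac{q_d}d\,\mathbb E\omega(sG),\qquad\gamma_d=2\pi(1+s^2)^2\frac{q_d}d\,\mathbb E[G^2\omega(sG)].$$

*If also $d\to\infty$, then*

$$1-\lambda_{n,1}=(1+o_{\mathbb P}(1))\,\frac{2\pi(1+s^2)\,\mathbb E\omega(sG)}{\kappa^2}\,\frac dn.$$

**Proof** Here $Q(da)=2\Phi(a\cdot\theta^*)N(0,I_d)(da)$, so conditions 1 and 2 hold uniformly. Moreover,

$$\nu_{\theta^*}=2\beta N(0,S),\qquad\beta=(2\pi(1+s^2))^{-1/2},\qquad S=(I+\theta^*\theta^{*T})^{-1}.$$

Its polytope has the law of $\beta^{-1}S^{-1/2}Z_1$. By isotropy, $D=(q_d/d)\beta^{-2}S^{-1}$. Also $J=\mathbb E[\omega(\theta^*\cdot z)zz^T]$. Diagonalizing along $\theta^*$ and its orthogonal complement gives the two values.

To order them, note that $\omega(t)/\phi(t)=r(t)+r(-t)$ increases in $|t|$, because $r$ is convex [24]. Under the weight $\phi(sG)$, the variance of $G$ is $1/(1+s^2)$. Chebyshev's association inequality gives $(1+s^2)\mathbb E[G^2\omega(sG)]\ge\mathbb E\omega(sG)$. The last assertion follows from Theorem 9 and Lemma 12. ∎

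For $\theta^*=0$ the gap is asymptotic to $4d/(\kappa^2n)\approx1.23\,d/n$. Thus in this regime additional covariates shorten the relaxation time, although each iteration requires an exact draw from the prior restricted to a polytope.

The exponent $\delta$ is small, and we have not computed it. Our proofs do not reach $d$ proportional to $n$, and the cutoff is proved only for fixed $d$.
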